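# Sharp Finite-Schedule Bounds for Annealed Sequential Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Syed, Bouchard-Côté, Chern and Doucet showed, under an idealised performance model, that an optimally tuned annealed SMC (ASMC) sampler with $N$ particles and $T$ steps has relative variance asymptotic to $\Lambda^2/(NT)$ as $T\to\infty$, where $\Lambda$ is the global barrier. We determine how far this can be improved in the same model, for the geometric path with MCMC kernels. The answers are logarithmic in the factor $\zeta$, assumed finite, by which their schedule beats the uniform one.

First, the lower bound holds for every finite schedule, with constant one, if $T$ is replaced by $T+\log\zeta$ plus a lower-order term. Second, if the target has finite $\chi^2$-divergence from the reference, the schedule with constant discrepancy $d\le1$ has at most $\Lambda/\sqrt d$ steps, plus $1+\Lambda/\pi$ times a logarithm. The leading constants of both corrections are optimal. Their geodesic schedule can cost doubly exponentially more than this one for the same variance.

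Finally, once $\Lambda^2$ exceeds a constant multiple of $1+\log\zeta$, no unbiased estimator based on exact energy samples improves on $\Lambda^2$ by more than a factor $O(1+\log\zeta)$. We construct problems on which truncating the weights gains this factor, while no choice of ASMC schedule gains more than a constant.

## 1 Introduction

Annealed importance sampling (Neal, 2001) and SMC samplers (Del Moral et al., 2006) estimate the normalising constant $Z$ of a target $\pi=\gamma/Z$. They move particles from a reference $\eta$ through distributions $\pi_{\beta_0},\dots,\pi_{\beta_T}$. In the performance model of Syed et al. (2024), the variance of the estimator is controlled by the *total discrepancy* $D(\mathcal B_T)$, a sum of Rényi divergences along the schedule $\mathcal B_T=\beta_{0:T}$.

For a fixed problem and smoothly generated schedules, they prove that $\lim_T TD(\mathcal B_T)\ge\Lambda^2$, with equality for the geodesic schedule. At finite $T$, their Theorem 4 treats only that schedule. It loses a factor $\kappa$ in each direction, where $\kappa$ is the ratio of the largest to the smallest Fisher information on the path. Diffuse priors and phase transitions make $\kappa$ very large. It is therefore unclear whether $\Lambda$ limits the performance of a finite run, and whether it limits other estimators.

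In Section 3 we settle the first question for the geometric path. Let $T_{\rm eff}=\Lambda^2/D(\mathcal B_T)$, and let $\zeta\le\sqrt\kappa$ be the dense-limit gain of the geodesic schedule over the uniform one. Theorem 1 shows that every schedule satisfies
$$T_{\rm eff}\le T+\log(1+\zeta T_{\rm eff}^2).$$
The factor $\kappa$ thus becomes an additive logarithm. A single step can cover far more of the path than its discrepancy suggests, so the proof amortises over the whole schedule. Theorem 2 bounds the length of the constant-discrepancy schedule, giving a converse. Examples show that the leading constants in both theorems are sharp. Section 4 draws the consequences for the large barrier limit.

The relation between path length and schedule size is classical as an asymptotic statement (Nulton et al., 1985; Gelman and Meng, 1998; Grosse et al., 2013; Chopin et al., 2024). A recent dense-limit theory also accounts for the mixing of the kernels (arXiv:2612.40430). The closest finite-schedule results that we know are of two kinds. Štefankovič et al. (2009) bound the worst-case length of schedules with bounded $\chi^2$-divergence, up to logarithmic factors, in terms of $\log Z$ and the energy range. Le Fay et al. (2026) give explicit schedules for smooth log-concave targets. Our bounds are stated in terms of the barrier of the individual problem, keep the exact constant of the dense limit, and need only moment conditions.

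In Section 5 we allow any unbiased estimator that sees the energies of exact samples, as in the oracle model of Kolmogorov (2018). Guo et al. (2026) give worst-case bounds in that model which are tight over a broad range of parameters. Micaletto (2026) gives local lower bounds for a fixed allocation of samples. We use the same device as these two papers, a tilt of the base measure.

The main new step there is a sharp comparison of $\Lambda$ with the parallel tempering barrier $\Lambda_{\rm PT}$ of Syed et al. (2022). Syed et al. (2024) bound $\Lambda/\Lambda_{\rm PT}$ by a constant that depends on the problem. We show that $\Lambda/(1+\Lambda_{\rm PT})$ is at most of order $\sqrt{1+\log\zeta}$. This order is attained on problems where ASMC is suboptimal under every schedule.

## 2 Annealed SMC samplers on the geometric path

Throughout, $c$ and $C$ denote positive universal constants.

### 2.1 Path and barriers

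Let $V=\log\gamma-\log\eta$, and let $\pi_\beta=\eta\, e^{\beta V-A(\beta)}$, so that $Z=e^{A(1)}$. Write $P_\beta$ for the law of the energy $V$ under $\pi_\beta$, and $\mathbb E_\beta$ for its expectation. We make the following assumption everywhere.

**Assumption 1 (Integrability).** $V$ is finite and non-constant, and $S:=\mathrm{KL}(\eta\|\pi)+\mathrm{KL}(\pi\|\eta)<\infty$.

Put $\delta(\beta)=A''(\beta)=\mathrm{Var}_\beta[V]$ and $\lambda=\sqrt\delta$. Then
$$\Lambda=\int_0^1\lambda,\qquad S=\int_0^1\delta=\mathbb E_1V-\mathbb E_0V,\qquad \zeta:=\frac S{\Lambda^2}\ge1 .$$
We call $\int_a^b\lambda$ the *length* of $[a,b]$, and $b-a$ its *width*. With $\kappa=\sup\delta/\inf\delta$, we have $\zeta\le\sqrt\kappa$, because $S\le\Lambda\sup\lambda$ and $\Lambda\ge\inf\lambda$.

A schedule is a sequence $0=\beta_0<\dots<\beta_T=1$, with widths $\Delta_t=\beta_t-\beta_{t-1}$. The *geodesic schedule* has steps of equal length.

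### 2.2 Performance model

With MCMC forward kernels and their reversals as backward kernels, the incremental weight at step $t$ is $e^{\Delta_tV}$. The performance model of Syed et al. (2024) treats the $NT$ incremental weights as independent, with $V\sim P_{\beta_{t-1}}$ at step $t$. All our statements about the variance of ASMC refer to this model, with deterministic resampling times.

The discrepancy of a step is $D(a,b)=\log\mathbb E_a[(d\pi_b/d\pi_a)^2]$. Whenever it is finite, Taylor's formula gives
$$D(a,b)=A(2b-a)-2A(b)+A(a)=\int(b-a-|u-b|)_+\,\delta(u)\,du. \tag{1}$$
We call $\psi_t(u)=(\Delta_t-|u-\beta_t|)_+$ the *tent* of step $t$. Let $D(\mathcal B_T)$ and $D_{\max}$ be the sum and the maximum of the discrepancies $D(\beta_{t-1},\beta_t)$.

Theorem 1(a) of Syed et al. (2024) states that
$$1+\mathrm{Var}[\hat Z/Z]=\prod_r\Big(1+\frac{e^{D_r}-1}N\Big), \tag{2}$$
where $D_r$ is the discrepancy accumulated between resampling events $r-1$ and $r$. Since $e^{x/N}\le1+(e^x-1)/N$, it follows that
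$$\mathrm{Var}[\hat Z/Z]\ge\max\Big\{e^{D(\mathcal B_T)/N}-1,\ \frac{e^{D_{\max}}-1}N\Big\}. \tag{3}$$

## 3 Analysis of ASMC with an arbitrary schedule

### 3.1 Non-asymptotic lower bound

Define the *effective schedule size* $T_{\rm eff}=\Lambda^2/D(\mathcal B_T)$. The dense limit predicts $T_{\rm eff}\le T$.

**Theorem 1.** *Suppose Assumption 1 holds. Every schedule with $T$ steps satisfies*
$$T_{\rm eff}\le T+\log(1+\zeta T_{\rm eff}^2). \tag{4}$$
*In particular, $T_{\rm eff}\le T+L_T$, where $L_T=\log\zeta+2\log(2T+2\log\zeta+4)$. For every $N$ and all deterministic resampling times,*
$$\mathrm{Var}[\hat Z/Z]\ge\exp\Big(\frac{\Lambda^2}{N(T+L_T)}\Big)-1 .$$

So schedule design can save only about $\log\zeta+2\log T$ steps over the dense-limit prediction. A conjugate Gamma model shows that this saving occurs.

**Proposition 1.** *Let $\eta$ and $\pi$ be Gamma distributions with common shape $a>0$ and rates $1$ and $e^K$, where $K>0$. Then $\Lambda^2=aK^2$ and $\log\zeta\le K$. The geodesic schedule has $T_{\rm eff}\ge K$ for all $T$, and $T_{\rm eff}=T+K+O(K^2/T)$ for $T\ge K$. Consequently,*
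$$\frac{T_{\rm eff}-T}{\log(1+\zeta T_{\rm eff}^2)}\to1\qquad(K\to\infty),$$
*both when $T=o(K)$ and when $K=o(T)$ with $\log T=o(K)$.*

The shape $a$ is free, so (4) is sharp at every value of $\Lambda$. For $a=1/K$ we have $\Lambda=\sqrt K\to\infty$, yet a single importance sampling step has discrepancy at most one.

### 3.2 The constant-discrepancy schedule

The last tent in (1) extends past $\beta=1$. An upper bound therefore needs information that $\delta$ on $[0,1]$ does not contain. We assume $D(0,1)<\infty$, as Syed et al. (2024) do, and set $\bar S=S+D(0,1)$.

Given $d>0$, let $\beta_t$ be the largest $b\le1$ with $D(\beta_{t-1},b)\le d$, and let $T_d$ be the resulting number of steps. This is the conditional ESS rule of Zhou et al. (2016), applied with exact discrepancies.

**Theorem 2.** *Suppose Assumption 1 holds, $D(0,1)<\infty$ and $0<d\le1$. Then*
$$T_d\le\frac\Lambda{\sqrt d}+\Big(1+\frac\Lambda\pi\Big)(H+14\log H+26),\qquad H=\log_2\Big(4+\frac{\bar S}{d\,(1+\Lambda/\pi)^2}\Big).$$

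Here and in similar expressions, $\pi=3.14\ldots$. In the other direction, Theorem 1 gives $\Lambda^2/d\le T_d(T_d+L_{T_d})$, and hence
$$T_d\ge\Lambda/\sqrt d-L_{T_d}/2. \tag{5}$$

The second term in Theorem 2 is the price of first-order phase transitions. Each sharp transition has length about $\pi$, and one step can at most halve the distance to it. Halving also appears in the schedules of Štefankovič et al. (2009). The next example shows that this price must sometimes be paid in full.

**Proposition 2.** *For an integer $J\ge1$ and $R\ge8$, let $\eta(i)\propto e^{-Ri^2/2}$ and $V(i)=JRi$ on $\{0,\dots,J\}$. Then $J\le\Lambda\le\pi J$ and $\bar S\le2J^2R$.*

*(a) Every schedule with $T$ steps has $D_{\max}\ge\frac14R\,2^{-T/J}-3$. In particular, for $d=1$ we have $T_d\ge(\Lambda/\pi)(H-9)$.*

*(b) Let $J=1$. With the geodesic schedule, $\mathrm{Var}[\hat Z/Z]\le1$ requires $NT\ge\frac12e^{R/8}$. With the constant-discrepancy schedule for $d=(\log R)^{-2}$, one particle and $O(\log R)$ steps give $\mathrm{Var}[\hat Z/Z]\to0$ as $R\to\infty$.*

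By (a) and (3), a schedule with $(1-\epsilon)J\log_2R$ steps needs $\exp(\Omega(R^\epsilon))$ particles for bounded variance. By Theorem 2 and (2), when $J,R\to\infty$, it suffices to use $T=(1+o(1))J\log_2R$ steps and $O(T)$ particles, resampling at every step.

Part (b) separates two tuning rules that agree in the dense limit. The large variance of the geodesic schedule comes from a rare event, so (b) is a statement about the variance criterion, not about typical error.

## 4 The large barrier limit without a condition number

Syed et al. (2024) classify ASMC as stable or unstable when $\Lambda\to\infty$ and $T\sim\Lambda^\alpha$, using bounds that depend on $\kappa$. Theorems 1 and 2 replace this dependence by a mild growth condition.

**Corollary 1.** *Consider problems satisfying Assumption 1, with $\Lambda\to\infty$ and $\log\bar S=\Lambda^{o(1)}$.*

*(a) If $\alpha>0$, any schedules with $T\sim\Lambda^\alpha$ satisfy $D(\mathcal B_T)\ge(1-o(1))\Lambda^2/T$.*

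*(b) If $\alpha>1$, the constant-discrepancy schedule with $d=\Lambda^{2-2\alpha}$ has $T_d\sim\Lambda^\alpha$ and $D(\mathcal B_{T_d})\sim\Lambda^2/T_d$.*

The particle thresholds in Theorem 4(b) of Syed et al. (2024) are derived from bounds on $D(\mathcal B_T)$ alone. In the setting of Corollary 1, they therefore hold with $\kappa$ replaced by $1+o(1)$. The necessary condition holds for every schedule, and the sufficient condition holds for the constant-discrepancy schedule when $\alpha>1$.

Proposition 1 shows that some growth condition is needed. Proposition 2(a), with $R=J$, shows that (b) fails at $\alpha=1$.

## 5 Beyond the standard incremental weights

### 5.1 Comparison with parallel tempering and a bound for all estimators

The parallel tempering barrier is $\Lambda_{\rm PT}=\int_0^1\lambda_{\rm PT}$. Here $\lambda_{\rm PT}(\beta)=\frac12\mathbb E|V-V'|$, with $V,V'$ independent draws from $P_\beta$. Jensen's inequality gives $\sqrt2\Lambda_{\rm PT}\le\Lambda$.

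An *$n$-sample estimator* makes at most $n$ queries $\beta\in[0,1]$, chosen adaptively and possibly at random. Each query returns an independent draw from $P_\beta$. We call the estimator *unbiased* if its mean is $Z=\int e^vP_0(dv)$, and this remains true when $P_0$ is replaced by any law having a bounded density with respect to $P_0$.

ASMC under the performance model is an unbiased $NT$-sample estimator. Methods that use the states themselves, such as learned transports, are not covered.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) $\Lambda^2\le C(1+\Lambda_{\rm PT})^2(1+\log\zeta)$.*

*(b) There is a universal $C_0$ such that, if $\Lambda^2\ge C_0(1+\log\zeta)$, every unbiased $n$-sample estimator satisfies*
$$n\,\mathrm{Var}[\hat Z/Z]\ge\frac{c\,\Lambda^2}{1+\log\zeta}.$$

Thus, if optimising the schedule gains a factor $\zeta$ over the uniform schedule, any further change of estimator or sampling design gains at most a factor $O(1+\log\zeta)$.

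### 5.2 Truncated weights attain the bound

Fix a schedule and a multiple $N$ of $4$. At step $t$:

1. Draw $N-1$ energies from $P_{\beta_t}$, and let $Q_t$ be the $(N/4)$-th smallest.
2. Draw $V_1,\dots,V_N$ from $P_{\beta_{t-1}}$, and set $\hat r_t=\frac4N\sum_ie^{\Delta_tV_i}\mathbf 1\{V_i\le Q_t\}$.

Ties are broken by independent uniform labels attached to the draws. The *truncated estimator* is $\hat Z_{\rm tr}=\prod_t\hat r_t$, and it uses at most $n=2NT$ samples. It is unbiased for every schedule (Lemma 3).

This is a bridge estimator (Meng and Wong, 1996) in which the mass of the bridge is fixed by an order statistic, as in nested sampling (Skilling, 2006). Neal (2005) gives a different unbiased bridge construction.

**Theorem 4.** *For all integers $J\ge1$ and $K\ge2$, there is a problem on a finite state space with $\Lambda^2=\Theta(J^2K)$, $1+\log\zeta=\Theta(K)$ and $\Lambda_{\rm PT}\le5J$, such that:*

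*(a) ASMC satisfies $NT\,\mathrm{Var}[\hat Z/Z]\ge c\Lambda^2$ for every $N$, every schedule of any size $T$, and all deterministic resampling times;*

*(b) for one schedule with at most $15J$ steps,*
$$\limsup_{N\to\infty}\,n\,\mathrm{Var}[\hat Z_{\rm tr}/Z]\le\frac{C\Lambda^2}{1+\log\zeta}.$$

Both parts of Theorem 3 are therefore sharp up to universal constants. The schedules in Theorems 2 and 4 depend on the problem, as the geodesic schedule does. We do not analyse the cost of learning them.

## A Supplement for Sections 3 and 4

### A.1 Proof of Theorem 1

We may assume that $D=D(\mathcal B_T)$ is finite. Let $w=\sum_t\psi_t$, so that $D\ge\int_0^1w\delta$ by (1). For $\epsilon>0$, Cauchy–Schwarz gives
$$\Lambda^2\le(D+\epsilon S)\int_0^1\frac{du}{w(u)+\epsilon}. \tag{6}$$

We bound the integral by inserting the schedule points from left to right. For $0\le t<T$, let
$$w_t(u)=\sum_{s\le t}\psi_s(u)+(u-\beta_t)_+ .$$
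On $[0,1]$ we have $w_0(u)=u$ and $w_{T-1}=w$.

Fix $1\le t<T$, and write $y=u-\beta_{t-1}$, $\Delta=\Delta_t$ and $q=\sum_{s<t}\psi_s\ge0$. For $y\le\Delta$, the functions $w_{t-1}$ and $w_t$ agree. For $y>\Delta$,
$$w_{t-1}=q+y,\qquad w_t=q+f(y),\qquad f(y)=\max\{\Delta,\,y-\Delta\}\le y .$$
The difference $1/(f+z)-1/(y+z)$ is non-increasing in $z\ge0$. Hence
$$\int_0^1\Big(\frac1{w_t+\epsilon}-\frac1{w_{t-1}+\epsilon}\Big)du\le\int_\Delta^{2\Delta}\Big(\frac1\Delta-\frac1y\Big)dy+\int_{2\Delta}^\infty\Big(\frac1{y-\Delta}-\frac1y\Big)dy=1 .$$
Summing over $t$, the integral in (6) is at most $T-1+\log(1+1/\epsilon)$.

Write $\tau=T_{\rm eff}$ and take $\epsilon=1/(\zeta\tau^2)$, so that $\epsilon S=D/\tau$. Then (6) gives
$$\tau-1\le\frac\tau{1+1/\tau}\le T-1+\log(1+\zeta\tau^2),$$
which is (4).

With $x=T+\log\zeta$, (4) implies $\tau\le x+2\log(1+\tau)\le x+\tau/2+3/2$. So $\tau\le2x+3$, and substituting back gives $\tau\le x+2\log(2x+4)$. The variance bound follows from (3). ∎

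### A.2 Proof of Proposition 1

The distribution $\pi_\beta$ is Gamma with rate $r_\beta=1+\beta(e^K-1)$. Up to a linear term, $A(\beta)=-a\log r_\beta$. So $[0,\beta]$ has length $\sqrt a\log r_\beta$, which gives $\Lambda^2=aK^2$. Also $S=ae^K(1-e^{-K})^2\le e^K\Lambda^2$.

The geodesic schedule has $r_{\beta_t}=e^{Kt/T}$. By (1), each step has discrepancy $af(K/T)$, where $f(x)=x-\log(2-e^{-x})$. Thus $T_{\rm eff}=K^2/(Tf(K/T))$. The two estimates follow from $0<f(x)\le x$ and $f(x)=x^2-x^3+O(x^4)$.

In both limiting regimes, $T_{\rm eff}-T\ge(1-o(1))K$. Theorem 1 gives $\log T_{\rm eff}=o(K)$, so $\log(1+\zeta T_{\rm eff}^2)\le(1+o(1))K$. The ratio is at most one by (4), so it tends to one. ∎

### A.3 Proof of Theorem 2

By (1), $D(a,b)$ is continuous and strictly increasing in $b$. So every step except the last has discrepancy exactly $d$. We have $\psi_t\le\Delta_t$ on $[0,1]$, and $\psi_t(u)\le\Delta_t(2-u)$ on $[1,2]$. The latter bound gives
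$$\int_1^2\psi_t\delta\le\Delta_tD(0,1). \tag{7}$$
Every step except the last therefore has $\Delta_t\ge d/\bar S$, and $T=T_d$ is finite.

**Step 1: blocks.** Let $\Gamma=2\log H$. Since $H\ge2$, we have $\Gamma>1\ge d$. Define the *curvature* of $[a,b]$ as $A(a)+A(b)-2A(\frac{a+b}2)$. By (1), curvature increases under inclusion.

Cut $[0,1]$ into consecutive blocks $I_1,\dots,I_k$. The first $k-1$ have curvature $\Gamma$, and the last has curvature at most $\Gamma$.

The curve $\beta\mapsto\sqrt{\pi_\beta}$ lies on the unit sphere of $L^2$ and has speed $\lambda/2$. Its values at the ends of a block of curvature $\Gamma$ have inner product $e^{-\Gamma/2}=1/H$. Such a block has length at least $2\arccos(1/H)\ge\pi(1-1/H)$. With $k_0=1+\Lambda/\pi$, we obtain
$$k\le\bar k:=k_0(1+2/H). \tag{8}$$

Fix a block, and let $B$ be the chord of $A$ over that block minus $A$. The function $B$ is concave, vanishes at the ends, and is at most $\Gamma/2$ at the midpoint. So $0\le B\le\Gamma$, and its upward and downward variations are each at most $\Gamma$.

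The function
$$\delta(\beta)e^{2A(\beta)}=\tfrac12\iint(v-v')^2e^{\beta(v+v')}P_0(dv)P_0(dv')$$
is log-convex. Hence $\mu=\lambda e^{-B}$ is log-convex on the block. In particular, it is non-increasing up to some point $u_*$ and non-decreasing afterwards.

Let $p,\dots,q$ be the indices $t<T$ whose steps lie inside the block. If there are none, the block contributes no such steps to the count below. Write $\ell_t$ for the length of step $t$, and put $m_t=\Delta_t/\Delta_{t+1}$ for $p\le t<q$.

We have $m_t<2$. Otherwise $\psi_{t+1}\le\psi_t$, with strict inequality on an interval, although both tents have integral $d$ against $\delta>0$.

**Step 2: a step either covers length or shrinks the width.** Suppose that $p\le t<q$ and that steps $t$ and $t+1$ lie on the same side of $u_*$. Put $\ell=\ell_t$ if they lie to the left, and $\ell=\ell_{t+1}$ if they lie to the right. Let $E_t$ be the oscillation of $B$ over the two steps. We claim that
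$$\ell/\sqrt d\ge1-(\log_2m_t)_+-E_t. \tag{9}$$

Lengths and discrepancies are invariant under affine changes of parameter. So we may take the steps to be $[-m,0]$ and $[0,1]$, with $m=m_t$. Let $\nu=\mu e^{\max B}$, with the maximum taken over these steps. Then $\nu$ is monotone on $[-m,1]$ and $e^{-E_t}\nu\le\lambda\le\nu$ there. Let $x$ be the integral of $\nu$ over the step defining $\ell$, so that $\ell\ge e^{-E_t}x$.

For non-increasing $f\ge0$, the bound $zf(z)\le\int_0^zf$ gives
$$\int_0^rzf(z)^2dz\le\tfrac12\Big(\int_0^rf\Big)^2. \tag{10}$$

*Case $m\le1$.* The tent $\psi_t$ is supported in $[-m,1]$. By (10), the half on which $\nu$ is larger contributes at most $x^2/2$ to $\int\psi_t\nu^2$. By symmetry, the other half contributes no more. So $x\ge\sqrt d$.

*Case $1<m<2$.* The function $\psi_t-(m-1)\psi_{t+1}$ equals $m+u$ on $[-m,0]$, equals $m(1-u)$ on $[0,1]$, and is non-positive for $u\ge1$. Integrating against $\delta$ gives
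$$(2-m)d\le\int_{-m}^0(m+u)\nu^2du+m\int_0^1(1-u)\nu^2du .$$
If $\nu$ is non-decreasing, then $\nu(0)\le x$. Using (10) for the second integral, the right side is at most $(m^2+m)x^2/2$. If $\nu$ is non-increasing, then $\nu(0)\le x/m$. Using (10) for the first integral, the right side is at most $(1+1/m)x^2/2$, which is smaller. In both cases,
$$\frac{x^2}d\ge\frac{2(2-m)}{m(m+1)}\ge(1-\log_2m)^2 .$$

To check the last inequality, put $y=\log(2/m)\in(0,\log2)$. It then states that
$$\Psi(y):=\frac{2(e^y-1)}{y^2(1+2e^{-y})}\ge\Psi(\log2).$$
Since $e^y-1\ge y+y^2/2$, we have $1/(e^y-1)\le1/y-1/3$ on this range. Therefore
$$(\log\Psi)'=1+\frac1{e^y-1}-\frac2y+\frac2{e^y+2}\le\frac43-\frac1y<0,$$
as required.

For all $m$, we have shown that $\ell/\sqrt d\ge e^{-E_t}(1-(\log_2m)_+)$. This implies (9).

At most two values of $t$ are excluded by the position of $u_*$. The others use distinct steps for $\ell$, and $\sum_tE_t\le4\Gamma$. If the block has length $\Lambda_j$, summing (9) gives
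$$q-p+1\le3+\frac{\Lambda_j}{\sqrt d}+4\Gamma+\sum_{p\le t<q}(\log_2m_t)_+. \tag{11}$$

**Step 3: the widths are almost unimodal.** Define
$$F(b,r)=\log\iint e^{b(v+v')}\big(\cosh(e^r(v-v'))-1\big)P_0(dv)P_0(dv')\in(-\infty,\infty].$$
Expanding the hyperbolic cosine writes $e^F$ as a positive mixture of the functions $e^{b(v+v')+2ir}$, $i\ge1$. So $F$ is jointly convex, and $F(b,r)-2r$ is non-decreasing in $r$. With $r_t=\log\Delta_t$, formula (1) gives, for $t<T$,
$$F(\beta_t,r_t)=\log(e^d-1)+2A(\beta_t).$$

Take $s<t<s'$ in $\{p,\dots,q\}$, and write $\beta_t$ as a convex combination of $\beta_s$ and $\beta_{s'}$. Let $\bar r$ be the same combination of $r_s,r_{s'}$, and $\bar A$ that of $A(\beta_s),A(\beta_{s'})$. If $\bar r>r_t$, the two properties of $F$ yield
$$2(\bar r-r_t)\le F(\beta_t,\bar r)-F(\beta_t,r_t)\le2(\bar A-A(\beta_t)).$$
If $\bar r\le r_t$, the inequality between the outer terms holds by convexity of $A$.

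Thus $r_t-A(\beta_t)$ is a concave function of $\beta_t$, and so is $r_t+B(\beta_t)$. The downward variation of a concave function is at most its oscillation. It follows that
$$\sum_{p\le t<q}(\log m_t)_+\le\log\varrho_j+2\Gamma,\qquad\varrho_j=\frac{\max_{p\le t\le q}\Delta_t}{\min_{p\le t\le q}\Delta_t}. \tag{12}$$

**Step 4: summing over blocks.** Let $S_j=\int_{I_j}\delta$ for $j\le k$, and set $S_{k+1}=D(0,1)$ and $S_{k+2}=0$. The support of a tent has curvature at most $d<\Gamma$, so it contains none of $I_1,\dots,I_{k-1}$. With (7), a step $t<T$ inside $I_j$ therefore satisfies $d\le\Delta_t(S_j+S_{j+1}+S_{j+2})$.

Hence $\varrho_j\le|I_j|(S_j+S_{j+1}+S_{j+2})/d$. Set $\varrho_j=0$ for blocks containing no such step. Cauchy–Schwarz gives $\sum_j\sqrt{\varrho_j}\le z:=\sqrt{3\bar S/d}$. By concavity, and because $k\log(1+z/k)$ increases in $k$,
$$\sum_j2\log_2(1+\sqrt{\varrho_j})\le2k\log_2(1+z/k)\le2\bar k\log_2(1+z/k_0)\le\bar k(H+3).$$

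At most $k$ steps remain uncounted: the last one and those straddling a block boundary. Combining (8), (11) and (12),
$$T\le\frac\Lambda{\sqrt d}+k_0\Big(1+\frac2H\Big)(H+7+7\Gamma).$$
Finally, $7\Gamma=14\log H$, and $(2/H)(7+14\log H)\le17$ for $H\ge2$. ∎

### A.4 Proof of Proposition 2

Use the parameter $\theta=J\beta$, so that state $i$ has weight $e^{R(i\theta-i^2/2)}$. Let $G_j(\theta)$ be the probability of $\{i\ge j\}$. Then $G_j'=R\,\mathrm{Cov}(\mathbf 1\{i\ge j\},i)\ge RG_j(1-G_j)$. Since $i=\sum_{j=1}^J\mathbf 1\{i\ge j\}$, the local barrier in this parameter is at most
$$R\sum_j\sqrt{G_j(1-G_j)}\le\sum_j\frac{G_j'}{\sqrt{G_j(1-G_j)}}.$$
Integrating gives $\Lambda\le\pi J$.

At $\theta=j$, state $j$ has probability at least $1-3e^{-R/2}>3/4$. Length is at least twice the total variation distance, so each $[j-1,j]$ has length at least one. Both $S$ and $D(0,1)$ are at most the range $J^2R$ of $V$.

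(a) Let $c_j=j-\frac12$. The logarithm of the largest weight is $R\sum_j(\theta-c_j)_+$. The total weight is between one and four times the largest. So (1) gives
$$D(\beta_{t-1},\beta_t)\ge R\sum_j\psi_t(c_j)-3,$$
with tents taken in the parameter $\theta$. Hence $\psi_t(c_j)\le\epsilon:=(D_{\max}+3)/R$ for all $t$ and $j$.

Let $t_j$ be the last index with $\theta_t\le c_j$, and put $t_0=0$. Fix $j$ and write $x_t=c_j-\theta_t$. The step crossing $c_j$ shows that $x_{t_j}\le\epsilon$. For $t\le t_j$, we have $\psi_t(c_j)=(x_{t-1}-2x_t)_+$, and so $x_t+\epsilon\ge(x_{t-1}+\epsilon)/2$.

As $x_{t_{j-1}}\ge\frac12$, it follows that $2\epsilon\ge\frac12\,2^{-(t_j-t_{j-1})}$. Some $j$ has $t_j-t_{j-1}\le T/J$, which proves the first claim. For $d=1$ it gives $T_d\ge J(\log_2R-4)$, while $H\le\log_2(4+2\pi^2R)\le\log_2R+5$.

(b) Let $p_\beta=\pi_\beta(1)$, so that $p_0=1-p_1\le e^{-R/2}$. The length of $[0,\beta]$ is $2\arcsin\sqrt{p_\beta}-2\arcsin\sqrt{p_0}$. In particular, $\Lambda\ge2$.

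The first geodesic point therefore has $p_{\beta_1}\ge\sin^2(1/T)\ge1/(2T^2)$. Hence
$$e^{D(0,\beta_1)}\ge p_{\beta_1}^2/p_0\ge e^{R/2}/(4T^4).$$
By (3), relative variance at most one forces $8NT^4\ge e^{R/2}$, and so $NT\ge\frac12e^{R/8}$.

For $d=(\log R)^{-2}$, Theorem 2 gives $T_d=O(\log R)$. With $N=1$, (2) bounds the relative variance by $e^{dT_d}-1\to0$. ∎

### A.5 Proof of Corollary 1

For $\Lambda\ge1$ we have $\log\zeta\le\log\bar S$. So $L_T=\Lambda^{o(1)}$ whenever $T$ is at most polynomial in $\Lambda$, and (a) follows from Theorem 1. In (b), $H=\Lambda^{o(1)}$, so Theorem 2 and (5) give $|T_d-\Lambda^\alpha|\le\Lambda^{1+o(1)}$. The total discrepancy lies between $(T_d-1)d$ and $T_dd$. ∎

## B Supplement for Section 5

### B.1 Estimates involving the parallel tempering barrier

Write $\Lambda_{\rm PT}(\beta)=\int_0^\beta\lambda_{\rm PT}$.

**Lemma 1.** *For $0\le a\le b\le1$ and $v\in\mathbb R$,*
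$$\int_a^b\mathbb E_\beta(v-V)_+d\beta\le-\log P_a(V\ge v),\qquad\int_a^b\mathbb E_\beta(V-v)_+d\beta\le-\log P_b(V\le v), \tag{13}$$
$$\mathrm{TV}(P_a,P_b)\le\Lambda_{\rm PT}(b)-\Lambda_{\rm PT}(a)\le-\log P_a(V\ge v)-\log P_b(V\le v). \tag{14}$$

*Proof.* If $P_a(V\ge v)>0$, then
$$\frac d{d\beta}\log P_\beta(V\ge v)=\frac{\mathbb E_\beta(V-v)_+}{P_\beta(V\ge v)}-\mathbb E_\beta(V-v)\ge\mathbb E_\beta(v-V)_+ .$$
Integrating proves the first part of (13), and the second is symmetric. The upper bound in (14) follows because $\lambda_{\rm PT}(\beta)\le\mathbb E_\beta|V-v|$. For the lower bound, every event $E$ satisfies
$$\frac d{d\beta}P_\beta(E)=\mathrm{Cov}_\beta(\mathbf 1_E,V)\le\tfrac12\mathbb E_\beta|V-\mathbb E_\beta V|\le\lambda_{\rm PT}(\beta).\qquad∎$$

**Lemma 2.** *Every unbiased $n$-sample estimator has $n\,\mathrm{Var}[\hat Z/Z]\ge(\Lambda_{\rm PT}-2)_+^2/4$.*

*Proof.* Let $F_\beta$ be the distribution function of $P_\beta$, so that $\lambda_{\rm PT}(\beta)=\int F_\beta(1-F_\beta)$. Define
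$$h(v)=\int_0^1\int_{-\infty}^vF_\beta(z)(1-F_\beta(z))\,dz\,d\beta\in[0,\Lambda_{\rm PT}].$$
Then $h(v)-\Lambda_{\rm PT}(\beta)$ is the integral of $F(1-F)$ over $[\beta,1]\times(-\infty,v]$, minus its integral over $[0,\beta]\times[v,\infty)$. By (13),
$$\log P_\beta(V\le v)\le h(v)-\Lambda_{\rm PT}(\beta)\le-\log P_\beta(V\ge v).$$
So $W=h(V)-\Lambda_{\rm PT}(\beta)$ satisfies $P_\beta(W\ge x)\le e^{-x}$ and $P_\beta(W\le-x)\le e^{-x}$ for $x\ge0$. Consequently $\mathrm{Var}_\beta[h]\le4$ for all $\beta$, and $\mathbb E_1h-\mathbb E_0h\ge\Lambda_{\rm PT}-2$.

Tilt $P_0$ by $e^{sh}$. This tilts every $P_\beta$ by the same function, and the new normalising constant satisfies
$$Z^s/Z=\mathbb E_1e^{sh}/\mathbb E_0e^{sh}=1+s(\mathbb E_1h-\mathbb E_0h)+O(s^2).$$
Since $h$ is bounded, each tilted law has $\chi^2$-divergence at most $(4+o(1))s^2$ from $P_\beta$, uniformly in $\beta$ as $s\to0$. Conditioning on the queries in turn, the divergence between the laws of the whole transcript is at most $(1+(4+o(1))s^2)^n-1$.

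Unbiasedness and Cauchy–Schwarz (the Hammersley–Chapman–Robbins argument) give $(Z^s/Z-1)^2\le(4n+o(1))s^2\,\mathrm{Var}[\hat Z/Z]$. Let $s\to0$. ∎

**Lemma 3.** *The estimator $\hat Z_{\rm tr}$ is unbiased for every schedule. Suppose $D(0,1)<\infty$ and the schedule has $T=\lceil3\Lambda_{\rm PT}\rceil$ steps with equal increments of $\Lambda_{\rm PT}(\beta)$. Then $\limsup_N n\,\mathrm{Var}[\hat Z_{\rm tr}/Z]\le38T^2$.*

*Proof.* Consider a step $[a,b]$. Put $G=dP_b/dP_a$ and $X=\hat r_te^{A(a)-A(b)}$. Let $U$ be the conditional probability, given $Q_t$ and its label, that a labelled draw from $P_b$ falls below $Q_t$. Then $U\sim\mathrm{Beta}(N/4,3N/4)$ and $\mathbb E[X\mid Q_t]=4U$. So $\mathbb EX=1$, and independence of the steps gives unbiasedness.

For the stated schedule, let $v$ be a $2/5$-quantile of $P_b$. By (14), $P_a(V\ge v)\ge\frac35-\frac13>\frac14$. Since $G$ is increasing, $G\le4$ on $(-\infty,v]$.

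If $U<2/5$, then $Q_t\le v$, so $\mathbb E_a[G^2\mathbf 1\{V\le Q_t\}]\le4U$. In any case this expectation is at most $e^{D(a,b)}<\infty$. As $\mathrm{Var}[4U]\le3/N$, the law of total variance gives
$$N\,\mathrm{Var}[X]\le3+16\big(1+e^{D(a,b)}\Pr(U\ge2/5)\big)\to19 .$$
Multiplying over the $T$ independent steps and using $n=2NT$ proves the claim. ∎

### B.2 Proof of Theorem 3

(a) Cut $[0,1]$ into $k=\lceil2\Lambda_{\rm PT}\rceil$ intervals with equal increments of $\Lambda_{\rm PT}(\beta)$. Consider one of them, $[a,b]$, with width $\Delta$. Let $v$ be a $1/4$-quantile of $P_b$. Then $P_b(V\le v)\ge\frac14$ and, by (14), $P_a(V\ge v)\ge\frac14$. For $\beta\in[a,b]$, these bounds imply
$$\frac{dP_\beta}{dP_b}\le4e^{-(b-\beta)(V-v)},\qquad\frac{dP_\beta}{dP_a}\le4e^{-(\beta-a)(v-V)}.$$

Let $Y_+=(V-v)_+$ and $Y_-=(v-V)_+$. Put $\phi_+(r)=\mathbb E_b[Y_+^2e^{-rY_+}]$ and $\phi_-(r)=\mathbb E_a[Y_-^2e^{-rY_-}]$. Since $\delta(\beta)\le\mathbb E_\beta(V-v)^2$,
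$$\lambda(\beta)\le2\sqrt{\phi_+(b-\beta)}+2\sqrt{\phi_-(\beta-a)}.$$

Let $M=\mathbb E_bY_++\mathbb E_aY_->0$. By Fubini's theorem, $\int_0^\infty\phi_\pm\le M$ and $\int_0^\infty r\phi_\pm(r)dr\le1$. Cauchy–Schwarz with weight $r+1/M$ gives
$$\Big(\int_0^\Delta\sqrt{\phi_\pm}\Big)^2\le2\log(1+\Delta M).$$

Next, $M=\mathbb E_bV-\mathbb E_aV+\mathbb E_bY_-+\mathbb E_aY_+$. By the density bounds, each of the last two terms is at most $4\sup_yye^{-\Delta y}=4/(e\Delta)$. With $\sigma=\Delta\int_a^b\delta$, we conclude that
$$\Big(\int_a^b\lambda\Big)^2\le32\log(4+\sigma)\le64\log(2+\sqrt\sigma).$$

Over the $k$ intervals, $\sum\sqrt\sigma\le\sqrt S$. Cauchy–Schwarz and concavity then give $\Lambda^2\le64k^2\log(2+\sqrt S/k)$. For $x=\Lambda/k$, this implies $x^2\le64\log(2+x)+32\log\zeta$. Hence $x^2\le C(1+\log\zeta)$.

(b) If $C_0$ is large enough, (a) forces $\Lambda_{\rm PT}\ge4$. Then $\Lambda_{\rm PT}-2\ge\frac25(1+\Lambda_{\rm PT})$, and the claim follows from Lemma 2 and (a). ∎

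### B.3 Proof of Theorem 4

**Construction.** Let $R=2^{K+1}$ and $\theta=J\beta$. The states are real numbers $y$, with $V(y)=Jy$. Their weights at parameter $\theta$ are:

- $b_j(\theta)=\exp\big(R(j\theta-j(j+1)/2)\big)$ at $y=jR$, for $0\le j\le J$;
- $K^{-1}b_j(\theta)\exp\big(2^k(\theta-j-1)\big)$ at $y=jR+2^k$, for $0\le j<J$ and $1\le k\le K$.

Each weight is a constant multiple of $e^{\theta y}$, so this is a geometric path.

Fix $\theta\in[j,j+1]$. Since $b_{i+1}/b_i=e^{R(\theta-i-1)}$, the sequence $b_i$ is unimodal with maximum $b_j$. Also $b_{j\pm l}\le e^{-R(l-1)}b_j$ for $l\ge1$, so $\sum_ib_i\le3.1b_j$. The $K$ states between $iR$ and $(i+1)R$ have total weight at most $\max(b_i,b_{i+1})$. The total weight is therefore at most $2\sum_ib_i+b_j\le8b_j$.

**The barriers.** State $jR$ has probability at least $1/8$ throughout $[j,j+1]$. So (14) gives $\Lambda_{\rm PT}\le2J\log8\le5J$.

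Suppose $s=j+1-\theta\in[2^{-K},\frac12]$, and call this range of $\theta$ a *window*. Choose $k$ with $2^ks\in[1,2)$. The pair of states $jR$ and $jR+2^k$ shows that
$$\mathrm{Var}_\theta[y]\ge\frac{4^ke^{-2^ks}}{64K}\ge\delta_0(\theta):=\frac1{196Ks^2}.$$
Set $\delta_0=0$ outside the $J$ windows. The integral of $\sqrt{\delta_0}$ over one window is
$$x=\frac{(K-1)\log2}{14\sqrt K}\ge\frac{\sqrt K}{41}.$$
Hence $\Lambda\ge J\sqrt K/41$. As $S\le J^2R$, we get $1+\log\zeta\le CK$. Theorem 3(a) now gives both $\Lambda^2\le CJ^2K$ and $1+\log\zeta\ge cK$.

**Part (a).** Consider a step $[\theta,\theta']$ with discrepancy $D$. By (1), $D\ge\int_\theta^{\theta'}(u-\theta)\delta_0(u)du$. We claim that
$$\Big(\int_\theta^{\theta'}\sqrt{\delta_0}\Big)^2\le9D. \tag{15}$$

On a sub-interval $[a,b]$ of a window, $\delta_0$ increases, so $\int_a^u\sqrt{\delta_0}\le(u-a)\sqrt{\delta_0(u)}$. It follows that $(\int_a^b\sqrt{\delta_0})^2\le2\int_a^b(u-a)\delta_0$. If the step meets at most two windows, the left side of (15) is therefore at most $4D$.

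If it meets $q\ge3$ windows, it contains the $q-2$ middle ones. The $i$-th of these starts at distance at least $i-\frac12$ from $\theta$. Each has $\int\delta_0\ge2x^2$, by Cauchy–Schwarz. So $D\ge(q-2)^2x^2\ge(qx)^2/9$, which proves (15).

Summing over the steps of any schedule,
$$TD(\mathcal B_T)\ge\Big(\sum_t\sqrt{D(\beta_{t-1},\beta_t)}\Big)^2\ge\frac{(Jx)^2}9\ge c\Lambda^2 .$$
By (3), $\mathrm{Var}[\hat Z/Z]\ge D(\mathcal B_T)/N$, which proves (a).

**Part (b).** Lemma 3 applies with $T\le15J$, and $J^2\le C\Lambda^2/(1+\log\zeta)$. ∎
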